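# Next-Token Prediction Without Mixing: Sparse Predictors and Locally Decodable Codes

Claude

*Autonomous unpublished manuscript*

## Abstract

Without assumptions such as mixing, $N$ documents of length $T$ may be worth only $N$ samples to a next-token predictor. We study a replacement for mixing that an architecture can enforce. Consider finite-precision predictors, with probabilities bounded away from zero, whose $\mathcal C$ bits are split into blocks such as experts or table rows. Suppose that each prediction reads at most $q$ blocks, and that no block is read at more than a fraction $1/r$ of the positions of a document. For sources in the class, empirical risk minimization then has out-of-sample error $\mathcal O((1+\mathcal C/r^{1/q})/N)$. A square-root analogue holds for arbitrary sources.

For $q=1$, the first bound is optimal, and it reaches the token rate when $r=T$. For $q\ge2$, the token rate is false. For prime powers $q$ and large enough models and documents, we construct classes on which every estimator with values in the class has error $\Omega(\min\{1,\mathcal C/(Nr^{\gamma_q})\})$, where $\gamma_q=\log_q(2-1/q)$. With two lookups, a document is therefore worth between $r^{1/2}$ and $r^{0.585}$ samples in the worst case. We do not close this gap. We show instead that, for fixed routing and arbitrary balanced sources, the worst-case number of documents is characterized by locally decodable codes, up to its dependence on the accuracy.

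## 1 INTRODUCTION

Language models are often trained with fewer documents than parameters and more tokens than parameters:
$$N\ll\mathcal C\ll NT. \tag{1}$$
In this regime, a generalization bound based on model size is useful only if a document counts as many samples.

Yüksel and Flammarion (2025) show that on *seen* contexts every token counts: empirical risk minimization has in-sample error of order $\mathcal C/(NT)$, up to logarithms. On a fresh document, their bound is multiplied by the mixing time. They ask which other structures permit learning under slow mixing. Their proposal is a coupling condition, which says that changing one token changes few later tokens. Like mixing, it is a property of the unknown source, and they leave its verification open.

Some condition is needed. A fresh document may depend, from start to end, on one parameter that the corpus never used. The error can then be of order $\mathcal C/N$.

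This suggests limiting the influence of a *parameter* rather than that of a token. Suppose that no parameter serves more than a fraction $1/r$ of any document. This *load balance* condition can be measured, and sparse layers enforce it through capacity limits. One might expect such a document to be worth $r$ samples. We show that its worth depends on the number $q$ of parameter blocks that a single prediction combines.

We make three contributions.

(i) **Generalization without mixing.** For balanced predictors with $q$ lookups and bounded loss, a document is worth at least $r^{1/q}$ samples, up to a constant. Parameters shared by all predictions are still charged at one sample per document. The result needs no mixing, coupling or convexity, and it applies in the regime (1).

(ii) **Failure of the token rate.** For estimators with values in the class, the worst-case worth of a document is of order $r$ only if $q=1$. It is a positive power of $r$ only if $q$ stays bounded. For $q=2$, the exponent lies between $0.5$ and $0.585$.

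(iii) **An equivalence with codes.** For fixed routing, the number of documents needed to learn from arbitrary balanced sources is, up to its dependence on the accuracy, the message length of the best locally decodable code that fits in the parameters. Codes also show that orthogonal token features need not give any polynomial gain to a dense nonlinear neuron.

## 2 RELATED WORKS

**Next-token prediction.** Lotfi et al. (2024) obtain token-level bounds on seen contexts. The out-of-sample bounds of Yüksel and Flammarion (2025) and Kavian et al. (2026) depend on mixing or coupling constants. Chen et al. (2025) and Xu et al. (2026) show that, for general classes, the per-token error of estimators with values in the class need not improve with $T$.

**Learning from trajectories.** Ziemann and Tu (2022), Ziemann et al. (2024), Tu et al. (2024) and Shekhtman et al. (2025) obtain rates in the total sample size. They use small-ball, moment-equivalence or Fisher-information conditions, typically after a burn-in that grows with the dimension. Our upper bounds use none of these conditions.

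**Locally decodable codes.** Katz and Trevisan (2000) introduced smooth codes and bounded their rate by keeping a random subset of the symbols. Our upper bounds combine their sampling idea with an averaging argument in the spirit of Schapire et al. (1998). Briët et al. (2019) relate locally decodable codes to failures of uniform convergence for smooth functions on the hypercube. Theorem 4.6 carries their idea over to minimax next-token prediction.

**Multiplicity codes.** Storing derivatives of a polynomial and decoding along lines is due to Woodruff and Yekhanin (2007) and Kopparty et al. (2014). Asi and Yaakobi (2019) use such codes to obtain disjoint recovery sets. Our vanishing argument is of the kind used by Dvir et al. (2013). We apply these ideas in projective space, over a fixed field and with large multiplicities. With two queries and $r$ disjoint recovery sets, this gives rate $\Omega(r^{-0.585})$. The closest construction we know, the protocol of Ambainis and Lokam (2000), corresponds to rate about $r^{-0.73}$, with smaller blocks.

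## 3 PRELIMINARIES

We write $\mathcal D_{\rm KL}$ for the Kullback-Leibler divergence and $\sigma(z)=1/(1+e^{-z})$. The symbols $c,C$ denote positive universal constants. Throughout, $0<\delta<e^{-1}$.

### 3.1 Data generation process

Let $\mathcal D$ be a vocabulary of size $d$. A *source* is any law of a document $X=(x_1,\dots,x_T)\in\mathcal D^T$. Let $p_t^\star$ be the conditional law of $x_t$ given all earlier tokens. The context $\vec x_t$ consists of the previous $k$ tokens, padded at the start of the document. For $k\ge T$, it is the whole prefix.

Parameters are stored at finite precision:
$$\theta=(\theta_0,\theta_1,\dots,\theta_P)\in\Theta=\prod_{i=0}^P\{0,1\}^{a_i},\qquad \mathcal C:=\sum_{i=1}^Pa_i .$$
The *shared block* $\theta_0$ may be empty. Each $\theta$ defines a predictor $p_\theta(\cdot\mid\vec x)$.

**Assumption 3.1.** *There is $B\ge1$ such that $p_\theta(x\mid\vec x)\ge e^{-B}$ for all $\theta,x,\vec x$.*

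Logits bounded by $B_0$ give $B=2B_0+\ln d$.

**Assumption 3.2.** *The distribution $p_\theta(\cdot\mid\vec x)$ is computed by a deterministic procedure that sees $\vec x$ and $\theta_0$, and reads at most $q$ of the blocks $\theta_1,\dots,\theta_P$. Each lookup may depend on the blocks already read.*

Let $S_\theta(\vec x)\subseteq[P]$ be the set of blocks read. The class has *fixed routing* if $a_0=0$ and this set does not depend on $\theta$. The next assumption is used only where stated.

**Assumption 3.3.** *There is $\theta^\star\in\Theta$ with $p_t^\star=p_{\theta^\star}(\cdot\mid\vec x_t)$ for all $t$.*

### 3.2 Empirical risk minimization

The corpus consists of $N$ independent documents. The training loss and the in-sample error are
$$\hat{\mathcal L}(\theta):=-\frac1{NT}\sum_{n,t}\ln p_\theta(x_t^{(n)}\mid\vec x_t^{(n)}),\qquad
\tilde{\mathcal L}(\theta):=\frac1{NT}\sum_{n,t}\mathcal D_{\rm KL}\big(p_t^{\star(n)}\,\|\,p_\theta(\cdot\mid\vec x_t^{(n)})\big).$$
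The out-of-sample error of a fixed $\theta$ is $\mathcal L(\theta):=\mathbb E\tilde{\mathcal L}(\theta)$. It differs from the test loss $\mathbb E\hat{\mathcal L}(\theta)$ by a constant independent of $\theta$.

Let $\hat\theta$ be any minimizer of $\hat{\mathcal L}$. A *proper estimator* $\bar\theta$ is any function of the corpus, possibly randomized, with values in $\Theta$.

### 3.3 Load balance

Fix *capacities* $\lambda_1,\dots,\lambda_P\in[1/T,1]$.

**Definition 3.4.** *Position $t$ of a document overflows under $\theta$ if some block in $S_\theta(\vec x_t)$, say block $i$, is read at more than $\lambda_iT$ of the positions $1,\dots,t$. Let $\omega(\theta)$ be the expected fraction of overflowing positions. For $1\le r\le T$, the class is $r$-balanced for the source if $\omega\equiv0$ when all capacities equal $1/r$.*

The quantity $\omega(\theta)$ can be estimated by running the model on held-out text. Our bounds depend on
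$$\mathcal C_q:=a_0+\sum_{i=1}^Pa_i\lambda_i^{1/q},$$
which equals $a_0+\mathcal C/r^{1/q}$ when all capacities are $1/r$.

### 3.4 Examples

**$k$-gram tables.** Each context has its own block, which stores its next-token distribution. Here $q=1$ and $a_0=0$.

**Mixture-of-experts heads.** An arbitrary causal network with weights $\theta_0$ computes a representation and selects $q$ of $P$ experts. Their outputs pass through arbitrary position-wise layers. Each expert accepts at most $T/r$ tokens per document, and later tokens skip it. This is a per-document version of the capacity limits of Lepikhin et al. (2021) and Fedus et al. (2022). For $k\ge T$, the expert counts are functions of $\vec x_t$ and $\theta_0$. Hence Assumption 3.2 holds, and the class is $r$-balanced for *every* source.

## 4 DOCUMENT COMPLEXITY OF NEXT-TOKEN PREDICTION

**Out-of-sample error.** Our first result transfers the in-sample error to fresh documents.

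**Theorem 4.1.** *Let Assumptions 3.1 and 3.2 hold. For every source, with probability at least $1-\delta$,*
$$\forall\theta\in\Theta,\qquad \mathcal L(\theta)\le2\tilde{\mathcal L}(\theta)+\frac{6B}{N}\Big(\mathcal C_q+\ln\frac1\delta\Big)+B\,\omega(\theta).$$
*If Assumption 3.3 also holds, then with probability at least $1-\delta$,*
$$\mathcal L(\hat\theta)\le\frac{CB}{N}\Big(\mathcal C_q+\ln\frac1\delta\Big)+B\,\omega(\hat\theta).$$

For sources outside the class, the same complexity controls the gap between training and test loss.

**Theorem 4.2.** *Let Assumptions 3.1 and 3.2 hold. For every source with $\omega\equiv0$, with probability at least $1-\delta$,*
$$\max_{\theta\in\Theta}\big|\hat{\mathcal L}(\theta)-\mathbb E\hat{\mathcal L}(\theta)\big|\le4B\sqrt{\frac{\mathcal C_q+\ln(2/\delta)}{N}} .$$

Consider a mixture-of-experts head with $P$ experts of $a$ bits, where $2q\le P\le T$ and $r=P/(2q)$. For fixed $B$, accuracy and confidence, and on any text, it needs
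$$N=\mathcal O\big(a_0+aP^{1-1/q}\big)$$
documents. Counting each document as one sample gives $a_0+aP$. With top-1 routing, our bound does not grow with the number of experts.

For $k$-gram tables, the randomness of the tokens already provides balance.

**Corollary 4.3.** *Consider a $k$-gram table satisfying Assumptions 3.1 and 3.3. Suppose that $p_{\theta^\star}(x\mid\vec x)\le1/4$ for all $x,\vec x$, and that $4^k\ge6T$. With probability at least $1-\delta$,*
$$\mathcal L(\hat\theta)\le\frac{CB\,\mathcal C}{NT}\ln\frac{NT}{\delta}.$$

For these tables, the corollary removes the mixing time from the rate in Theorem 4.2 of Yüksel and Flammarion (2025). That time can be exponential in $k$, for instance if the chain favors whichever half of the vocabulary holds the majority in its window.

**Lower bounds.** The exponent in Theorem 4.1 must decrease with $q$. Set
$$\gamma_1:=1,\qquad\gamma_q:=\log_q(2-1/q)\quad\text{for }q\ge2 .$$

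**Theorem 4.4.** *Let $q$ be $1$ or a prime power, and let $r\ge2$ be an integer. There is a threshold $\mathcal C_{\min}(q,r)$, at most $r^{\mathcal O(\ln\ln r)}$ as $r\to\infty$ for fixed $q$, with the following property. Let $\mathcal C\ge\mathcal C_{\min}$, $N\ge1$ and*
$$k=T\ge2\max\{r,\lceil\log_2(\mathcal C+2N)\rceil\}.$$
*Then there is a class on a binary vocabulary, with $B=2$, $q$ lookups and fixed routing, such that:*

1. *it has at most $2q^2r$ blocks of equal size and at most $\mathcal C$ bits;*
2. *it is $r$-balanced for every source;*
3. *every proper estimator $\bar\theta$ satisfies*
$$\max_{\theta^\star\in\Theta}\mathbb E\,\mathcal L(\bar\theta)\ge c\min\Big\{1,\frac{\mathcal C}{Nr^{\gamma_q}}\Big\}.$$

Theorems 4.1 and 4.4 give the following worst-case worth of a document, up to constants.

| Lookups | At least | At most |
|---|---|---|
| $1$ | $r$ | $r$ |
| $2$ | $r^{1/2}$ | $r^{0.585}$ |
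| $3$ | $r^{1/3}$ | $r^{0.465}$ |
| any $q\ge2$ | $r^{1/q}$ | $r^{1/\lfloor\log_2q\rfloor}$ |

The last row uses the largest power of two not exceeding $q$. For $T=2r$, the hard class reads each block at most *once* per document. No two predictions in a document then share a parameter, and the token rate still fails by a polynomial factor.

For $q=2$, the hard class is a top-2 mixture of linear experts on frozen features, followed by a fixed periodic activation. Its capacity is $\mathcal O(T/P)$ tokens per expert. It needs $\Omega(aP^{0.41})$ documents, against the upper bound $\mathcal O(aP^{1/2})$.

**Equivalence with codes.** The following notion is due to Katz and Trevisan (2000).

**Definition 4.5.** *Fix $q,r,P,a$. A smooth code with advantage $\varepsilon$ consists of an encoder $E:\{0,1\}^K\to(\{0,1\}^a)^P$ and decoders $D_{j,\zeta}$, indexed by $j\in[K]$ and a seed $\zeta$ from a finite set. Each decoder maps a set $S_{j,\zeta}$ of at most $q$ blocks to a bit. For a uniform seed and all $i,j,b$, we require*
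$$\mathbb P(i\in S_{j,\zeta})\le1/r,\qquad\mathbb P\big(D_{j,\zeta}(E(b))=b_j\big)\ge1/2+\varepsilon .$$
*Let $K(\varepsilon)$ be the largest possible $K$.*

**Theorem 4.6.** *Let $0<\varepsilon\le1/2$. Consider classes with fixed routing and $P$ blocks of $a$ bits that satisfy Assumptions 3.1 and 3.2. Consider all sources for which the class is $r$-balanced.*

*(i) For every such class and source, $\mathcal L(\hat\theta)-\min_\theta\mathcal L(\theta)\le B\varepsilon$ with probability at least $1-\delta$, provided that*
$$N\ge\frac C{\varepsilon^2}\Big(K(c\varepsilon)\ln^2\frac2\varepsilon+\ln\frac1\delta\Big).$$

*(ii) For all large $T$, there is such a class, with $B=2$ and $k=T$, for which the following holds. If $N\le\varepsilon K(\varepsilon)$, then every proper estimator has $\mathbb E\mathcal L(\bar\theta)-\min_\theta\mathcal L(\theta)\ge\varepsilon/20$ for some such source.*

**Dense predictors.** A dense model reads all its weights, so the analogue of balance is geometric. Take binary tokens, features $\varphi(\vec x)\in\mathbb R^P$ of norm at most one, and real weights $w$ with $\|w\|^2\le R$. Set $p_w(1\mid\vec x)=\sigma(\psi(\langle w,\varphi(\vec x)\rangle))$. Suppose that every document satisfies
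$$\frac1T\sum_t\varphi(\vec x_t)\varphi(\vec x_t)^\top\preceq\frac1rI. \tag{2}$$

**Theorem 4.7.** *(i) Let $\psi(z)=z$, restrict to weights whose logits lie in $[-1,1]$, and let the source belong to this class. Under (2), with probability at least $1-\delta$, all such $w$ satisfy*
$$\mathcal L(w)\le3\tilde{\mathcal L}(w)+\frac{R\ln(P/\delta)}{Nr}.$$

*(ii) Let $\psi=\sin$. For every integer $r\ge16$, there is $R_0=r^{1+o(1)}$ with the following property. If $R\ge R_0$ and $k=T\ge2\max\{r,\lceil\log_2(R+2N)\rceil\}$, then there are features in dimension $P\le R$ satisfying (2) for which every proper estimator has*
$$\sup_{w^\star}\mathbb E\,\mathcal L(\bar w)\ge c\min\Big\{1,\frac RN\,e^{-C\sqrt{\ln r\ln\ln r}}\Big\}.$$

Part (i) is a standard use of matrix concentration, included for comparison. Part (ii) shows that one smooth nonlinearity can reduce the gain from $r/\ln P$ to $r^{o(1)}$.

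## 5 DISCUSSION

**Comparison with related work.** Mixing asks that a document eventually resemble the whole distribution. Balance asks only that it not keep returning to the same parameters. A document may keep one topic forever and still be balanced. Our upper bounds do not depend on the context length, whereas the mixing time of a window of length $k$ is at least of order $k$.

**Small blocks.** Theorem 4.6 also imports results on binary codes. Take $a=1$, with $\varepsilon$ and $r/P$ suitable constants. With two lookups, $\mathcal O(\ln P)$ documents suffice (Kerenidis and de Wolf, 2004). With three lookups, the worst-case number is not bounded by any power of $\ln P$ (Efremenko, 2012), and it is at most $P^{1/3}$ up to logarithms (Alrabiah et al., 2023).

**The remaining gap.** For $q\ge2$, we do not determine the exact exponent. By Theorem 4.6(ii), raising $1/q$ in Theorem 4.2 would improve the Katz-Trevisan bound over arbitrarily large alphabets. We know of no such improvement.

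**Scope.** The shared block is charged at the document rate. The upper bounds do not cover unrestricted attention placed after a sparse layer, which can broadcast one block to a whole document. The lower bounds concern specially constructed classes and proper estimators. They do not apply to a Bayesian mixture over all of $\Theta$ that keeps updating on the test document (Yang and Barron, 1999).

## 6 SKETCH OF PROOFS

**Upper bounds.** Keep each block with probability $\rho\approx r^{-1/q}$. A prediction can still be computed with probability at least $\rho^q\approx1/r$. Reweighting the surviving predictions gives an unbiased estimate of the loss of a document, and balance bounds its variance. Although most predictions are lost, the *document* loss is thus an average of functions of about $\rho\,\mathcal C$ bits. We apply a union bound to those bits only.

**Lower bounds.** The true parameter is a codeword, and the prompt of a document names one message bit. Each later position decodes that bit from a different set of blocks. The document touches many parameters but reveals one bit, so the learner needs about as many documents as there are message bits. It remains to build a code with many disjoint recovery sets and high rate.

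**Equivalence.** Conversely, suppose that the document losses shatter $K$ documents. The parameters then store $K$ bits, and a random position of document $j$ is a local decoder for bit $j$.

## 7 CONCLUSION

For sparse predictors with bounded loss, load balance gives out-of-sample guarantees with fewer documents than parameters and without mixing. With one lookup, a balanced document is worth $r$ samples. With two or more, codes limit proper estimators to a smaller power of $r$ in the worst case. Determining that power, and finding verifiable conditions that exclude these codes, remain open.

## ORGANIZATION OF THE APPENDIX

- Appendix A collects the probabilistic tools.
- Appendix B proves Theorems 4.1 and 4.2 and Corollary 4.3.
- Appendix C proves Theorem 4.4.
- Appendix D proves Theorems 4.6 and 4.7.

For a function $g$ of a document, $\mu g$ is its expectation and $\mu_Ng$ is its average over the corpus.

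## A PRELIMINARY TOOLS

### A.1 Averaging over subsets of blocks

**Lemma A.1.** *Let $J\subseteq[P]$ be random and independent of the corpus, with $\mathbb P(i\in J)=\rho_i$. For each $J$ and $\theta$, let $W_{J,\theta}$ be a function of the corpus that depends on $\theta$ only through $\theta_0$ and $(\theta_i)_{i\in J}$. Suppose that $\mathbb Ee^{W_{J,\theta}}\le1$ for each fixed $J,\theta$. Then, with probability at least $1-\delta$,*
$$\forall\theta,\qquad\mathbb E_JW_{J,\theta}\le a_0+\sum_i\rho_ia_i+\ln\frac1\delta .$$

*Proof.* Put $a(J)=a_0+\sum_{i\in J}a_i$. For fixed $J$, there are at most $e^{a(J)}$ distinct functions $W_{J,\theta}$. Hence
$$\mathbb E_J\max_\theta e^{W_{J,\theta}-a(J)}$$
has expectation at most one. By Markov's inequality, it is at most $1/\delta$ with probability at least $1-\delta$. On that event, apply Jensen's inequality in $J$ for each $\theta$. □

### A.2 In-sample error

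The next lemma is a finite-class form of Theorem 4.1 of Yüksel and Flammarion (2025). We give the classical likelihood proof.

**Lemma A.2.** *Under Assumptions 3.1 and 3.3, with probability at least $1-\delta$,*
$$\tilde{\mathcal L}(\hat\theta)\le\frac{6B}{NT}\Big(a_0+\mathcal C+\ln\frac1\delta\Big).$$

*Proof.* Let $A_{n,t}(\theta)=\sum_x\big(p_{\theta^\star}(x\mid\vec x_t^{(n)})\,p_\theta(x\mid\vec x_t^{(n)})\big)^{1/2}$. By successive conditioning,
$$\prod_{n,t}\frac1{A_{n,t}(\theta)}\left(\frac{p_\theta(x_t^{(n)}\mid\vec x_t^{(n)})}{p_{\theta^\star}(x_t^{(n)}\mid\vec x_t^{(n)})}\right)^{1/2}$$
has mean one. With probability at least $1-\delta$, it is at most $|\Theta|/\delta$ for all $\theta$. The likelihood ratio of $\hat\theta$ is at least one, so
$$\sum_{n,t}-\ln A_{n,t}(\hat\theta)\le\ln(|\Theta|/\delta).$$

If $p\le e^Bp'$, then $\mathcal D_{\rm KL}(p\|p')\le(2+B)\sum_x(\sqrt{p(x)}-\sqrt{p'(x)})^2$ (Yang and Barron, 1998). Each divergence is therefore at most $6B(1-A_{n,t})\le-6B\ln A_{n,t}$. □

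### A.3 Uniform convergence

A class $\mathcal G$ *$\gamma$-shatters* $X_1,\dots,X_K$ if there are levels $y_j$ such that, for every $b\in\{0,1\}^K$, some $g\in\mathcal G$ has $(2b_j-1)(g(X_j)-y_j)\ge\gamma$ for all $j$. The largest such $K$ is $\mathrm{fat}_\gamma(\mathcal G)$.

**Theorem A.3** (Bartlett and Long, 1998). *Let $\mathcal G$ be a class of $[0,1]$-valued functions on a finite set, and let $0<\eta<1$. If*
$$N\ge C\eta^{-2}\big(\mathrm{fat}_{c\eta}(\mathcal G)\ln^2(2/\eta)+\ln(1/\delta)\big),$$
*then $\sup_{g\in\mathcal G}|\mu g-\mu_Ng|\le\eta$ with probability at least $1-\delta$.*

### A.4 Matrix concentration

**Lemma A.4.** *Let $G_1,\dots,G_N$ be independent $P\times P$ matrices with $0\preceq G_n\preceq I$. With probability at least $1-\delta$,*
$$\tfrac12\sum_n\mathbb EG_n\preceq\sum_nG_n+\ln(P/\delta)\,I.$$

*Proof.* For a fixed symmetric $H$ and a random symmetric $Y$, we have $\mathbb E\operatorname{tr}e^{H+Y}\le\operatorname{tr}e^{H+\ln\mathbb Ee^Y}$ (Tropp, 2012, Corollary 3.3). Iterating gives
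$$\mathbb E\operatorname{tr}\exp\sum_n\big(-G_n-\ln\mathbb Ee^{-G_n}\big)\le P.$$
Moreover, $\ln\mathbb Ee^{-G_n}\preceq\mathbb Ee^{-G_n}-I\preceq-\frac12\mathbb EG_n$. Markov's inequality concludes. □

## B PROOFS OF THE UPPER BOUNDS

Let $J$ contain each $i\in[P]$ independently with probability
$$\rho_i:=\min\{1,(q\lambda_i)^{1/q}\}.$$
Since $q^{1/q}\le3/2$,
$$a_0+\sum_i\rho_ia_i\le\tfrac32\,\mathcal C_q. \tag{3}$$

Fix $\theta$ and a document. Let $\ell_t\in[0,1]$ be any loss that depends on $\theta$ only through $p_\theta(\cdot\mid\vec x_t)$. Write $S_t=S_\theta(\vec x_t)$ and define
$$\ell:=\frac1T\sum_t\ell_t,\qquad Z:=\frac1T\sum_t\ell_t\xi_t,\qquad\xi_t:=\prod_{i\in S_t}\frac{\mathbb 1(i\in J)}{\rho_i}.$$
Let $\ell^\circ\le\ell$ and $Z^\circ\le Z$ be the same sums restricted to the set $U$ of non-overflowing positions.

**Lemma B.1.** *The variable $Z$ depends on $\theta$ only through $\theta_0$ and $(\theta_i)_{i\in J}$. Moreover,*
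$$\mathbb E_JZ=\ell,\qquad\mathbb E_JZ^\circ=\ell^\circ,\qquad\mathbb E_J(Z^\circ)^2\le2\ell^\circ .$$

*Proof.* Run the procedure of Assumption 3.2 at position $t$, and stop it if it requests a block outside $J$. If it is stopped, then $\xi_t=0$. Otherwise, it determines $S_t$ and $\ell_t$. This proves the first claim. The two means follow from $\mathbb E_J\xi_t=1$.

For any positions $s,t$,
$$0\le\operatorname{Cov}(\xi_s,\xi_t)=\prod_{i\in S_s\cap S_t}\rho_i^{-1}-1\le\sum_{i\in S_s\cap S_t}\frac1{q\lambda_i}.$$
To see the last inequality, note that the covariance is zero if all these $\rho_i$ equal one. Otherwise, the product has at most $q$ factors. It is then at most $\rho_i^{-q}=1/(q\lambda_i)$, where $i$ has the smallest $\rho_i$.

At most $\lambda_iT$ positions of $U$ read block $i$. Using $\ell_s\le1$, we obtain
$$\operatorname{Var}Z^\circ\le\frac1{T^2}\sum_{t\in U}\ell_t\sum_{i\in S_t}\frac{\lambda_iT}{q\lambda_i}\le\ell^\circ .$$
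Adding $(\ell^\circ)^2\le\ell^\circ$ finishes the proof. □

### B.1 Proof of Theorem 4.1

Take $\ell_t=B^{-1}\mathcal D_{\rm KL}(p_t^\star\|p_\theta(\cdot\mid\vec x_t))$, which lies in $[0,1]$ by Assumption 3.1. Set
$$W_{J,\theta}:=N\big(\mu(1-e^{-Z/2})-\tfrac12\mu_NZ\big).$$
With $y=\mu(1-e^{-Z/2})$, independence of the documents gives $\mathbb Ee^{W_{J,\theta}}=(e^y(1-y))^N\le1$.

For every document, Lemma B.1 gives
$$\mathbb E_J(1-e^{-Z/2})\ge\mathbb E_J(1-e^{-Z^\circ/2})\ge\mathbb E_J\Big(\frac{Z^\circ}2-\frac{(Z^\circ)^2}8\Big)\ge\frac{\ell^\circ}4 .$$
By Lemma A.1 and (3), with probability at least $1-\delta$, all $\theta$ satisfy
$$\tfrac14\mu\ell^\circ-\tfrac12\mu_N\ell\le\frac{3}{2N}\Big(\mathcal C_q+\ln\frac1\delta\Big).$$
Since $\tilde{\mathcal L}(\theta)=B\mu_N\ell$ and $\mathcal L(\theta)\le B\mu\ell^\circ+B\omega(\theta)$, the first claim follows.

For the second claim, combine this with Lemma A.2, using $\delta/2$ in each. We have $(a_0+\mathcal C)/T\le\mathcal C_q$ because $1/T\le\lambda_i\le\lambda_i^{1/q}$. □

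### B.2 Proof of Theorem 4.2

Take $\ell_t=-B^{-1}\ln p_\theta(x_t\mid\vec x_t)$. No document in the support of the source overflows, so $Z=Z^\circ$ and $\mathbb E_JZ^2\le2$.

For all real $y$, we have $e^{y-y^2/2}\le1+y+y^2/2$. Indeed, the logarithm of the right side minus $y-y^2/2$ vanishes at zero, and its derivative
$$y\,\frac{1+y/2+y^2/2}{1+y+y^2/2}$$
has the sign of $y$. Hence $\mathbb Ee^{Y-Y^2/2}\le e^{\mathbb EY+\mathbb EY^2/2}$ for bounded $Y$.

Taking $Y=\pm\eta Z$ shows that both variables
$$W^\pm_{J,\theta}:=N\Big(\pm\eta(\mu_NZ-\mu Z)-\frac{\eta^2}2(\mu_NZ^2+\mu Z^2)\Big)$$
satisfy the hypothesis of Lemma A.1. Let $\Gamma=\frac32(\mathcal C_q+\ln(2/\delta))$. With probability at least $1-\delta$, all $\theta$ satisfy
$$\eta\,|\mu_N\ell-\mu\ell|\le2\eta^2+\Gamma/N .$$
Choose $\eta=\sqrt{\Gamma/(2N)}$, multiply by $B/\eta$, and use $2\sqrt3\le4$. □

### B.3 Proof of Corollary 4.3

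Condition on the tokens before position $t$. The event $\vec x_{t+j}=\vec x_t$ prescribes $\min\{j,k\}$ tokens that have not yet been drawn. The context therefore recurs in the document with probability at most
$$\sum_{j=1}^T4^{-\min\{j,k\}}\le\tfrac13+T4^{-k}\le\tfrac12 .$$
Applying this at successive visits, a context is seen at least $j$ more times after its first visit with conditional probability at most $2^{-j}$.

Let $h=\lceil\log_2(2NT)\rceil$ and $\lambda_i=\min\{1,h/T\}$. Each first visit leads to at most $\sum_{j\ge h}2^{-j}=2^{1-h}$ overflowing positions in expectation. There are at most $T$ first visits, so $\omega\le1/(NT)$.

Finally, $\sum_ia_i\lambda_i\le h\mathcal C/T$ and $\mathcal C\ge d^k\ge4^k\ge T$. Theorem 4.1 gives the result. □

## C PROOF OF THEOREM 4.4

### C.1 From codes to predictors

Take decoders $D_{j,\zeta}$ as in Definition 4.5, with $M$ seeds. Choose a prompt length $m_0$ with $2^{m_0}\ge K$, and let $k=T\ge2\max\{m_0,M\}$. Identify $[K]$ with $K$ strings in $\{0,1\}^{m_0}$.

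The first $m_0$ tokens of a document are its prompt. If the prompt is $j\in[K]$, call the next
$$T':=M\lfloor(T-m_0)/M\rfloor\ge T/4$$
positions *active*, and let them cycle through the seeds. At an active position with seed $\zeta$, set
$$p_\theta(1\mid\vec x_t):=\sigma\big(2D_{j,\zeta}(\theta)-1\big). \tag{4}$$
At all other positions, predict $1/2$ and read nothing.

This class has fixed routing, $q$ lookups and $B=2$. Each block is read at most $T'/r$ times in any document, so the class is $r$-balanced for every source.

Call a code *exact* if each message bit is determined by each of $r$ pairwise disjoint sets of at most $q$ blocks. We use these sets as the $M=r$ seeds, and extend the decoders arbitrarily to block values that no codeword takes.

**Lemma C.1.** *For an exact code, take $m_0=\lceil\log_2(K+2N)\rceil$ and $\theta^\star=E(b)$, with $b$ uniform. Consider any estimator whose prediction at an active position depends on the test document only through its prompt and the position. Its expected out-of-sample error is at least $\frac1{480}\min\{1,K/N\}$.*

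*Proof.* Prompts are uniform. Given prompt $j$, the active tokens are independent Bernoulli variables with mean $\sigma(2b_j-1)$. The law of such a document depends on $b$ only through $b_j$.

Prompt $j$ is absent from the corpus with probability at least $1-N2^{-m_0}\ge1/2$. In that case, $b_j$ is uniform given the corpus. By Pinsker's inequality, any prediction $\pi$ then has average divergence at least
$$(\pi-\sigma(1))^2+(\pi-\sigma(-1))^2\ge\tfrac12\tanh^2(1/2)\ge\tfrac1{10}.$$
The expected error is thus at least $K2^{-m_0}\cdot\frac12\cdot\frac14\cdot\frac1{10}$. Conclude with $2^{m_0}\le6\max\{K,N\}$. □

### C.2 A code of high rate

**Proposition C.2.** *For every prime power $q$ and integer $r\ge2$, there is an exact code with at most $2q^2r$ equal blocks, $\mathcal C_{\min}$ bits in total, and at least $\mathcal C_{\min}/(44r^{\gamma_q})$ message bits. For fixed $q$, $\mathcal C_{\min}\le r^{\mathcal O(\ln\ln r)}$.*

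*Proof.* Set $\beta=2-1/q$ and
$$m:=\lceil\log_qr\rceil+1,\quad h:=m^2,\quad D:=qh+(q-1)m,\quad s:=\Big\lfloor\frac{D+(q-1)h}q\Big\rfloor+1 .$$
Then
$$h\le s-1\le\beta h+m,\qquad q(s-j)>D-j\quad\text{for }0\le j\le h. \tag{5}$$

A polynomial $F$ has *multiplicity at least $s$* at $v$ if $F(v+z)$ has no term of degree below $s$ in $z$. This notion is invariant under invertible linear changes of coordinates.

**Messages.** A message assigns to every $u\in\mathbb F_q^m$ a polynomial $g_u$ in $m$ variables of degree at most $h$. It consists of $q^m\binom{m+h}m$ field elements.

We claim that some $f$ of degree at most $D$ satisfies $f(u+z)=g_u(z)$ modulo terms of degree above $h$, for every $u$. The Chinese remainder theorem gives such an $f$ without the degree bound. Expand it in the basis
$$\prod_{i=1}^mz_i^{e_i}(z_i^q-z_i)^{n_i},\qquad0\le e_i<q,\quad n_i\ge0 .$$
The terms with $\sum_in_i>h$ have multiplicity above $h$ at every $u$, so they can be deleted. The remaining terms have degree at most $(q-1)m+qh=D$. This proves the claim.

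Fix one such $f$ for each message. Let $F(z_0,\dots,z_m)$ be the homogeneous polynomial of degree $D$ with $F(1,z)=f(z)$.

**Blocks.** Let $V$ be the space of homogeneous polynomials of degree $D$ in $m+1$ variables. For each point $v$ of the projective space $\mathbb P^m(\mathbb F_q)$, let $V_v\subseteq V$ be the subspace with multiplicity at least $s$ at a representative of $v$. Block $v$ stores the class of $F$ in $V/V_v$.

In coordinates where $v=(1,0,\dots,0)$, membership in $V_v$ means that no monomial has degree below $s$ in $z_1,\dots,z_m$. A block therefore needs at most $\binom{m+s-1}m$ field elements. The number of blocks is
$$\frac{q^{m+1}-1}{q-1}\le2q^m\le2q^2r.$$

**Recovery.** Fix $u\in\mathbb F_q^m$ and a projective line through $(1,u)$. The line has exactly $q$ other points $v_1,\dots,v_q$. We show that their blocks determine $g_u$. By linearity, it suffices to show that every $G\in V_{v_1}\cap\dots\cap V_{v_q}$ has multiplicity above $h$ at $(1,u)$.

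Choose coordinates in which the line is $\{z_2=\dots=z_m=0\}$, and write
$$G=\sum_\alpha G_\alpha(z_0,z_1)\,z_2^{\alpha_2}\cdots z_m^{\alpha_m}.$$
Each $G_\alpha$ is homogeneous of degree $D-|\alpha|$. Suppose that $|\alpha|\le h$. Then $G_\alpha$ has multiplicity at least $s-|\alpha|$ at each $v_i$. It is thus divisible by the $(s-|\alpha|)$-th powers of $q$ pairwise non-proportional linear forms. By (5), their product has degree above $D-|\alpha|$, so $G_\alpha=0$.

Only terms with $|\alpha|>h$ remain. Hence $G$ has multiplicity above $h$ at every point of the line, as required.

There are $(q^m-1)/(q-1)\ge q^{m-1}\ge r$ lines through $(1,u)$, and they meet only at that point. They provide $r$ disjoint recovery sets of size $q$.

**Rate.** By (5), the ratio of stored field elements to message field elements is at most
$$2\prod_{i=1}^m\frac{s-1+i}{h+i}\le2\beta^m\Big(1+\frac mh\Big)^m\le2e\beta^m\le8e\,r^{\gamma_q}.$$
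The last step uses $m\le\log_qr+2$ and $\beta\le2$.

Store each field element in $\lceil\log_2q\rceil$ bits, and place $\lfloor\log_2q\rfloor$ bits in each message element. This loses a factor of at most two, and $16e\le44$.

Finally, $\binom{m+s-1}m\le(4m^2)^m$, which gives the bound on $\mathcal C_{\min}$. □

### C.3 Completing the proof

For $q=1$, use $r$ copies of one bit, with $\mathcal C_{\min}=r$. Otherwise, use Proposition C.2.

Encode $\lfloor\mathcal C/\mathcal C_{\min}\rfloor$ separate messages and concatenate the corresponding blocks. The result is an exact code with the same number of blocks, at most $\mathcal C$ bits, and
$$\frac{\mathcal C}{88r^{\gamma_q}}\le K\le\mathcal C.$$
Form the class (4). Lemma C.1 applies to every proper estimator, and bounding the average over $b$ by the maximum proves the theorem. □

For $q=2$, the decoders can be taken linear over $\mathbb F_2$. The logit in (4) is then
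$$-\cos\Big(\pi\sum_{i\in S_{j,\zeta}}\langle\theta_i,\varphi_{i,j,\zeta}\rangle\Big)$$
for fixed binary vectors $\varphi_{i,j,\zeta}$. This is the mixture of linear experts described in Section 4.

## D PROOFS OF THEOREMS 4.6 AND 4.7

### D.1 Proof of Theorem 4.6

**Part (i).** Let $\ell_t=-B^{-1}\ln p_\theta(x_t\mid\vec x_t)$ and $g_\theta=T^{-1}\sum_t\ell_t$. Regard $g_\theta$ as a $[0,1]$-valued function on the support of the source. Suppose that these functions $\gamma$-shatter documents $X_1,\dots,X_K$, with levels $y_j\in[0,1]$.

Encode $b$ by a parameter that realizes the pattern $b$. To decode bit $j$, choose a uniform position $t$ of $X_j$, read its blocks and compute $\ell_t$. Output $1$ with probability $(1+\ell_t-y_j)/2$.

The output is correct with probability at least $1/2+\gamma/2$. By balance, each block is read with probability at most $1/r$. Implementing the last coin with a fine enough finite seed leaves advantage at least $\gamma/4$. Hence
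$$\mathrm{fat}_\gamma(\{g_\theta\})\le K(\gamma/4).$$

By Theorem A.3 with $\eta=\varepsilon/2$, the training and test losses differ by at most $B\varepsilon/2$ uniformly over $\Theta$. The excess error of $\hat\theta$ is then at most $B\varepsilon$.

**Part (ii).** Take a code with $K=K(\varepsilon)$; the claim is vacuous if $K=0$. Form the class (4) with $m_0=\lceil\log_2K\rceil$.

For each $b\in\{0,1\}^K$, define a source as follows. Its prompt $j$ is uniform on $[K]$. Its active tokens are independent with mean $\sigma(2b_j-1)$, and its remaining tokens are uniform.

The divergence between Bernoulli laws with means $\sigma(1)$ and $\sigma(-1)$ is $\tanh(1/2)$ in either direction. Thus
$$\mathcal L(\theta)=c_0+\frac{T'}T\tanh(1/2)\,\mathrm{err}_b(\theta),\qquad\mathrm{err}_b(\theta):=\mathbb P_{j,\zeta}\big(D_{j,\zeta}(\theta)\ne b_j\big),$$
where $c_0$ does not depend on $\theta$ or $b$. The codeword satisfies $\mathrm{err}_b(E(b))\le1/2-\varepsilon$.

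Draw $b$ uniformly. At least $K-N\ge(1-\varepsilon)K$ prompts are absent from the corpus, and their bits are uniform given the corpus. Hence $\mathbb E\,\mathrm{err}_b(\bar\theta)\ge(1-\varepsilon)/2$. The average excess error is at least
$$\frac14\tanh(1/2)\,\frac\varepsilon2\ge\frac\varepsilon{20},$$
and some $b$ attains at least this value. □

### D.2 Proof of Theorem 4.7

**Part (i).** Let $\Sigma$ and $\hat\Sigma$ be the expectation and the corpus average of the left side of (2). Lemma A.4, applied to these document matrices multiplied by $r$, gives
$$\Sigma\preceq2\hat\Sigma+\frac{2\ln(P/\delta)}{Nr}I.$$

On $[-1,1]$, we have $2/11\le\sigma'\le1/4$. By Taylor's theorem, the divergence between Bernoulli laws with logits $z,z'\in[-1,1]$ lies between $(z-z')^2/11$ and $(z-z')^2/8$.

Put $\Delta=w-w^\star$, so that $\|\Delta\|^2\le4R$. Then
$$\mathcal L(w)\le\tfrac18\Delta^\top\Sigma\Delta\le\tfrac{11}4\tilde{\mathcal L}(w)+\frac{R\ln(P/\delta)}{Nr}.$$

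**Part (ii).** We use the classical Reed-Muller code. Set
$$m:=1+\big\lceil\sqrt{\ln r/\ln\ln r}\,\big\rceil,$$
and let $Q$ be the least power of two with $Q\ge\max\{4,r^{1/(m-1)}\}$. Fix $H\subseteq\mathbb F_Q$ of size $\lceil Q/(2m)\rceil$.

A message is a function $H^m\to\{0,1\}$. Interpolate it by a polynomial $f$ of degree below $|H|$ in each variable. Its total degree is below $Q/2\le Q-2$. A univariate polynomial of degree at most $Q-2$ sums to zero over $\mathbb F_Q$, so
$$f(u)=\sum_{t\ne0}f(u+tv)\qquad\text{for all }v\ne0 .$$

Store the bits $\theta_x=\chi(f(x))$ for $x\in\mathbb F_Q^m$, where $\chi:\mathbb F_Q\to\mathbb F_2$ is $\mathbb F_2$-linear and $\chi(1)=1$. Each message bit is then the parity of each of at least $Q^{m-1}\ge r$ disjoint sets of $q:=Q-1$ stored bits.

Let $R_0:=10Q^{m+1}$. Since $Q\le4r^{1/(m-1)}$, we have $R_0=r^{1+o(1)}$. Take $\lfloor R/R_0\rfloor$ disjoint copies of the code. The resulting length $P$ and message length $K$ satisfy
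$$10QP\le R,\qquad K\ge\frac R{20Q(2m)^m}\ge R\,e^{-C\sqrt{\ln r\ln\ln r}} .$$

Use the prompts and active positions of Appendix C.1. At an active position with recovery set $S$, let $\varphi=\mathbf 1_S/\sqrt q$. Elsewhere, let $\varphi=0$. The active features of a document cycle through $r$ orthonormal vectors, so (2) holds.

For a codeword $\theta=E(b)$, set
$$w_i^\star:=\pi\sqrt q\,\Big(\theta_i-\frac1{2q}\Big).$$
Then $\|w^\star\|^2\le\pi^2qP\le R$. At an active position with prompt $j$,
$$\sin\langle w^\star,\varphi\rangle=\sin\Big(\pi\sum_{i\in S}\theta_i-\frac\pi2\Big)=2b_j-1,$$
and all other logits are zero.

The sources are therefore those of Lemma C.1. The prediction of any $w$ at an active position depends only on the prompt and the position, so the lemma gives the claim. □
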